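# Simultaneous estimation of entropy-based Choquet integrals when the number of criteria grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kojadinovic proved that, for a fixed distribution of the criteria and a fixed profile, the plug-in estimator of the entropy-based Choquet integral is consistent and asymptotically normal. We consider $q$ criteria with $m$ levels each and construct a bias-corrected fuzzy measure. Under an explicit sample-size condition, its Choquet integral remains asymptotically normal as $m$ and $q$ grow, including in cases where the plug-in estimator fails. Over distributions with joint entropy at least $\eta$, where $1\le\eta\le(q\ln m)/10$, it is minimax up to absolute constants at every sample size, both for a worst-case single profile and for all profiles at once. On this class, with at least $m^{2q}$ observations, the second minimax error is $q^{1/2-o(1)}$ times the first as $q\to\infty$.

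*Key words:* Multicriteria decision making; Choquet integral; entropy; minimax estimation; polynomial codes.

## 1 Introduction

Let $N=\{1,\dots,q\}$ be a set of *criteria*, each taking $m$ values, with $m,q\ge2$. The *profiles* of $n$ alternatives are regarded as independent draws from an unknown distribution $p$. Write
$$K=m^q,\qquad L=\ln K .$$
Kojadinovic [7] gives a coalition $S\subseteq N$ the weight $\nu(S)=h(S)/h(N)$, where $h(S)$ is the joint entropy of its criteria. The global score of a profile $x$ is then the Choquet integral $C^\nu_x$.

The main result of [7], Proposition 5, states that the plug-in estimator of $C_x^\nu$ is strongly consistent and asymptotically normal when $m,q,p$ and $x$ are fixed. This leaves two questions. How large must $n$ be in terms of $m$ and $q$? And, since a ranking uses many scores, how much harder is it to estimate them all together?

Much is known about estimating one entropy. Paninski [10] studied the plug-in estimator on large alphabets, and Valiant and Valiant [14] showed that constant accuracy takes of order $K/\ln K$ observations. Jiao et al. [6] and Wu and Yang [15] found the minimax rate by polynomial approximation. Han et al. [4] found it under an upper bound on the entropy, and Hao and Orlitsky [5] gave high-probability guarantees. Normal approximations on growing or infinite alphabets have been obtained for the plug-in estimator and its classical corrections [8,10,16,17]. These works do not determine the cost of estimating the $2^q$ dependent entropies $h(S)$ together.

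We construct one estimator $\hat\nu$, itself a fuzzy measure, and prove two theorems.

Theorem 6 gives asymptotic normality and a confidence interval when $m,q,p,x$ all vary with $n$. Its condition is $\sqrt n\,h(N)\sigma_x\gg K/L+\ln n$, where $\sigma_x^2$ is the asymptotic variance of [7]. The plug-in estimator can fail under this condition.

Theorem 7 concerns the class $h(N)\ge\eta$, for $1\le\eta\le L/10$. Put
$$\beta=\frac1L\ln\Big(1+\frac K{n\eta}\Big),\qquad \varepsilon=\sqrt{\frac L{n\eta}}. \tag{1}$$
For a worst-case single profile, the minimax root mean square error has order $\min\{1,\beta+\varepsilon\}$. For all profiles at once, $\varepsilon$ is multiplied by a factor between $2^{-7\sqrt{\log_2q}}\sqrt q$ and $\sqrt q$. Although these two factors differ, we show that $\hat\nu$ attains both minimax errors within absolute constants.

The single-profile rate is the counterpart, for a ratio of entropies, of the rate in [4]. The main new point is the simultaneous result. The lower bound cannot use arbitrary set functions, since it must be realized by actual entropies. We obtain it from multivariate polynomials over a field of characteristic two.

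Section 2 fixes notation and Section 3 constructs the estimator. Section 4 states the theorems and proves the normal limit and the upper bounds. Section 5 proves the lower bounds and the optimality of $\hat\nu$.

## 2 The Choquet integral with entropy-based weights

### 2.1 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants. For a random variable, $\|\xi\|_2=(E\xi^2)^{1/2}$. For a set function, $\|\mu\|_\infty=\max_S|\mu(S)|$.

A fuzzy measure is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and $\mu(N)=1$. We rescale the profile to be scored so that $x\in[0,1]^q$. With $S_t=\{i:x_i>t\}$,
$$C_x^\mu=\int_0^1\mu(S_t)\,dt,\qquad \sup_x|C_x^\mu-C_x^{\mu'}|=\|\mu-\mu'\|_\infty, \tag{2}$$
the supremum being attained at an indicator $x=\mathbf 1_S$.

Let $Y_1,\dots,Y_n$ be the sample and $\hat p$ its empirical distribution. We write $Pf$ and $P_nf$ for the means of $f$ under $p$ and $\hat p$. The marginal of $p$ on $S$ is $p^S$, so that $h(S)=H(p^S)$, with $H$ the Shannon entropy in nats. We always assume $h(N)>0$.

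### 2.2 The information content of a profile

On the support of $p$, put $\ell_S(y)=-\ln p^S(y_S)$. This is nonnegative and nondecreasing in $S$, and $P\ell_S=h(S)$. Define
$$\varphi_x=\int_0^1\ell_{S_t}\,dt-C_x^\nu\,\ell_N,\qquad \tau_x^2=P\varphi_x^2,\qquad \sigma_x=\frac{\tau_x}{h(N)}.$$
Then $P\varphi_x=0$ and $|\varphi_x|\le\ell_N$. Up to an additive constant, $\varphi_x/h(N)$ is the gradient of $p\mapsto C_x^\nu$. Thus $\sigma_x^2$ is the variance in [7, Proposition 5].

Suppose that $M$ nonnegative functions satisfy $Pf_i^j\le j!\,vb^{j-2}$ for all $j\ge2$. Bernstein's inequality [1, Theorem 2.10], a union bound and integration of the tail give
$$\Big\|\max_i|(P_n-P)f_i|\Big\|_2\lesssim\sqrt{\frac{v\ln(2M)}n}+\frac{b\ln(2M)}n. \tag{3}$$

**Lemma 1** *For $s\ge2$ and integers $j\ge2$,*
$$P(\ell_N^2\mathbf 1_{\ell_N>s})\le Ks^2e^{-s},\qquad P\ell_N^j\le(2L)^{j-1}h(N)+2^jj!.$$
*If $h(N)\ge1$, then $P\ell_N^2\lesssim Lh(N)$ and*
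$$\gamma(p):=\Big\|\max_S|(P_n-P)\ell_S|\Big\|_2\lesssim\sqrt{\frac{qLh(N)}n}+\frac{qL}n.$$

**Proof.** There are at most $K$ cells, each of mass $e^{-\ell_N}$, and $s^2e^{-s}$ decreases for $s\ge2$. This gives the first bound. For the second, the cells with $\ell_N\le2L$ contribute at most $(2L)^{j-1}h(N)$. Each other cell contributes at most $K^{-1}e^{-\ell_N/2}\ell_N^j\le K^{-1}2^jj!$. Finally, apply (3) with $v=6Lh(N)$ and $b=2L$. □

## 3 Definition of the estimated weights

### 3.1 The estimator

We start from the harmonic entropy estimator [8,11,18] and add a correction built from a Laguerre polynomial. Polynomial bias correction goes back to [6,15], and Laguerre polynomials occur in the related problem of predicting unseen species [9].

Suppose $n\ge L$, and put
$$D=\frac L{20},\qquad c_i=\binom ni\frac{D^i}{i!},\qquad Q(s)=\sum_{i=0}^nc_is^i.$$
For $0\le j<n$, let
$$u_j=(-1)^j\binom{n-1}j^{-1}\int_0^1\frac{(1-s)^{n-1}}{Q(s)}\sum_{i=j+1}^nc_is^{i-j-1}\,ds.$$
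Set $g(0)=0$ and $g(j)=j\big(\sum_{i=j}^{n-1}i^{-1}+u_{j-1}\big)$ for $1\le j\le n$.

**Definition 2** *For nonempty $S$, let $n_y$ count the observations whose restriction to $S$ is $y$. Put $\tilde h(\emptyset)=0$ and*
$$\tilde h(S)=\frac1n\sum_yg(n_y),\qquad \hat h(S)=\max_{T\subseteq S}\tilde h(T),\qquad \hat\nu(S)=\frac{\hat h(S)}{\hat h(N)}.$$
*If $\hat h(N)=0$ or $n<L$, put $\hat\nu(S)=|S|/q$. The estimated score is $\hat C_x=C_x^{\hat\nu}$.*

By construction, $\hat\nu$ is a fuzzy measure. Since $c_{i+j}\le c_ic_j$, the sum in the definition of $u_j$ is at most $c_{j+1}Q(s)$. Hence
$$|ju_{j-1}|\le\frac{jc_j}{n\binom{n-1}{j-1}}=\frac{D^j}{j!}. \tag{4}$$
We assume $n\ge L$ for the rest of this section.

### 3.2 Bias

**Lemma 3** *If $B$ is binomial with parameters $n$ and $r>0$, then*
$$\Big|\frac{Eg(B)}n+r\ln r\Big|\lesssim r\ln\Big(1+\frac1{nDr}\Big)\le\frac1{nD}.$$

**Proof.** By continuity we may assume $r<1$. Put $z=r/(1-r)$, and let $B'$ be binomial with parameters $n-1$ and $r$. The identity $\sum_{i\le j}i^{-1}=\int_0^1(1-(1-v)^j)\,dv/v$ gives
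$$E\sum_{i=B'+1}^{n-1}\frac1i=\int_r^1\frac{1-(1-v)^{n-1}}v\,dv=-\ln r-(1-r)^{n-1}\int_0^1\frac{(1-s)^{n-1}}{z+s}\,ds.$$
Dividing $s^i-(-z)^i$ by $s+z$ gives
$$Eu_{B'}=(1-r)^{n-1}\int_0^1(1-s)^{n-1}\frac{Q(s)-Q(-z)}{(z+s)Q(s)}\,ds.$$
Since $E[Bf(B-1)]=nrEf(B')$ for any $f$, we obtain
$$\frac{Eg(B)}n+r\ln r=-(1-r)^nQ(-z)\int_0^1\frac z{z+s}\,\frac{(1-s)^{n-1}}{Q(s)}\,ds. \tag{5}$$

We claim that $(1-r)^n|Q(-z)|\le1$. We have $Q(-z)=\mathcal L_n(Dz)$, where the Laguerre polynomial satisfies $|\mathcal L_n(v)|\le e^{v/2}$ for $v\ge0$ [12, (7.21.3)]. For $r\le1/2$ this gives the bound $e^{-nr+Dr}\le1$. For $r>1/2$, use $D^j/j!\le e^{2D}2^{-j}$ to get
$$(1-r)^n|Q(-z)|=\Big|E\frac{(-D)^B}{B!}\Big|\le e^{2D}(1-r/2)^n\le e^{2D-n/4}\le1.$$

Next, $z/(z+s)\le\min\{1,r/s\}$ on $(0,1]$, and $Q(s)\ge1+(nDs)^2/8$. The integral in (5) is therefore at most $5/(nD)$, which suffices when $nDr\ge1$. When $nDr<1$, splitting it at $r$ and $1/(nD)$ bounds it by $5r+r\ln(1/(nDr))$. □

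### 3.3 Variance

We compare $\tilde h(S)$ with the unobservable average $P_n\ell_S$, as is done for one entropy in [8]. We also need the plug-in entropy
$$\check h(S)=H(\hat p^S)=P_n\ell_S-\kappa_S,$$
where $\kappa_S$ is the Kullback–Leibler divergence of $\hat p^S$ from $p^S$.

**Lemma 4** *For every $S$,*
$$\operatorname{Var}\big(\tilde h(S)-P_n\ell_S\big)\le\frac{34e^{4D}m^{|S|}}{n^2},\qquad \operatorname{Var}\kappa_S\le\frac{4m^{|S|}}{n^2},\qquad E\kappa_S\le\frac{m^{|S|}}n.$$

**Proof.** Assume $S\ne\emptyset$, and let $p_y$ run over the positive masses of $p^S$. The inequality $\sqrt v\,|\ln v|\le|v-1|$ implies
$$E\Big[n_y\ln^2\frac{n_y}{np_y}\Big]\le\frac{\operatorname{Var}n_y}{np_y}\le1. \tag{6}$$
For $j\ge1$, write $g(j)-g(j-1)+1=\ln(n/j)+e_j$. Then
$$e_j=\Big(\sum_{i=j}^{n-1}\frac1i-\ln\frac nj\Big)+\mathbf 1_{j=1}+ju_{j-1}-(j-1)u_{j-2},$$
the last term being absent for $j=1$. The expression in parentheses lies in $[0,1/j]$, so (4) gives $|e_j|\le4e^{2D}/j$.

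Now put
$$F=n\big(\tilde h(S)-P_n\ell_S\big)+n=\sum_y\big[g(n_y)+n_y(\ln p_y+1)\big].$$
Let $F_i$ be the last sum with $Y_i$ removed from the counts. The Efron–Stein inequality [1, Theorem 3.1] and (6) give
$$\operatorname{Var}F\le\sum_iE(F-F_i)^2=\sum_yE\Big[n_y\Big(\ln\frac{np_y}{n_y}+e_{n_y}\Big)^2\Big]\le m^{|S|}(2+32e^{4D}),$$
where terms with $n_y=0$ vanish.

For the plug-in entropy, repeat the argument with $j\ln(n/j)$ in place of $g(j)$. In that case $0\le e_j\le1/j$. The bound on $E\kappa_S$ follows by bounding $\kappa_S$ by the $\chi^2$-divergence. □

### 3.4 A linear approximation for all coalitions

Put $\rho=\max_S|\tilde h(S)-P_n\ell_S|$.

**Proposition 5** *For all $x$ simultaneously,*
$$\big|\hat h(N)(\hat C_x-C_x^\nu)-P_n\varphi_x\big|\le2\rho,\qquad |\hat h(N)-P_n\ell_N|\le\rho. \tag{7}$$
*Moreover, $\|\rho\|_2\lesssim K/(nL)$. If $nh(N)\ge K^{0.95}$, then*
$$\|\rho\|_2\lesssim\frac{h(N)}L\ln\Big(1+\frac K{nh(N)}\Big). \tag{8}$$

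**Proof.** Because $P_n\ell_S$ is monotone in $S$, we have $|\hat h(S)-P_n\ell_S|\le\rho$ for every $S$. Integrating $\hat h(S_t)-\nu(S_t)\hat h(N)$ over $t$ proves (7).

We have $\sum_Sm^{|S|}=(m+1)^q\le K^{1.6}$ and $e^{4D}=K^{0.2}$. Bounding a maximum of squares by their sum, Lemma 4 gives
$$\|\rho\|_2\le\max_S|E\tilde h(S)-h(S)|+6K^{0.9}/n.$$
By Lemma 3 this is $\lesssim K/(nL)$.

For (8), put $t=K/(nh(N))\le K^{0.05}$. The cells of $p^S$ with mass above $K^{-1/2}$ contribute $\lesssim\sqrt K/n$ to the bias. The others have total mass $w\le2h(N)/L$. By Lemma 3 and Jensen's inequality, they contribute
$$\lesssim w\ln\Big(1+\frac K{nDw}\Big)\le\frac{2h(N)}L\ln(1+10t),$$
since the left-hand expression increases with $w$. Finally, $t\le(1+t)\ln(1+t)$ gives
$$K^{0.9}/n\le2K^{-0.05}h(N)\ln(1+t)\lesssim h(N)\ln(1+t)/L.\qquad\square$$

## 4 Estimation of the global scores

### 4.1 Asymptotic distribution

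Put $\hat\ell_S=-\ln\hat p^S$, and define
$$\hat\varphi_x=\int_0^1\hat\ell_{S_t}\,dt-\hat C_x\hat\ell_N,\qquad \hat\sigma_x=\frac{(P_n\hat\varphi_x^2)^{1/2}}{\hat h(N)},$$
with $\hat\sigma_x=1$ when this is undefined.

**Theorem 6** *Let $n\to\infty$, and let $m,q,p,x$ depend deterministically on $n$. Suppose that*
$$\frac{\sqrt n\,h(N)\,\sigma_x}{K/L+\ln n}\longrightarrow\infty. \tag{9}$$
*Then $\sqrt n(\hat C_x-C_x^\nu)/\sigma_x$ converges in distribution to $N(0,1)$, and $\hat\sigma_x/\sigma_x\to1$ in probability.*

*If $m,q,p$ are fixed, then $\sup_x|\hat C_x-C^\nu_x|\to0$ almost surely, whether or not (9) holds.*

**Proof.** Write $h=h(N)$, $\tau=\tau_x$ and $s=\ln(nK)$. Lemma 1 gives $\tau^2\le P\ell_N^2\lesssim L^2$, so (9) implies $n\ge L$ eventually. It also implies $\sqrt n\,\tau/s\to\infty$.

Splitting at $\ell_N=2s$ and using Lemma 1, we get
$$\tau^2\le P\ell_N^2\le2sh+\frac{4s^2}{n^2K}.$$
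This shows first that $nh/s\to\infty$, and then that
$$P\ell_N^2/(nh^2)\to0. \tag{10}$$
By Proposition 5, (9) and (10), $\rho=o_P(\tau/\sqrt n)=o_P(h)$. Hence $\hat h(N)/h\to1$ in probability.

For each $\delta>0$, Lemma 1 gives, for large $n$,
$$\tau^{-2}P\big(\varphi_x^2\mathbf 1_{|\varphi_x|>\delta\sqrt n\tau}\big)\le\delta^2nKe^{-\delta\sqrt n\tau}\to0.$$
This is Lindeberg's condition. It implies $\sqrt nP_n\varphi_x/\tau\to N(0,1)$ and, by truncation and Chebyshev's inequality, $P_n\varphi_x^2/\tau^2\to1$ in probability. The normal limit now follows from (7).

By (6), $E\,P_n(\hat\ell_S-\ell_S)^2\le K/n$ for every $S$. Therefore
$$\big(P_n(\hat\varphi_x-\varphi_x)^2\big)^{1/2}\le O_P(\sqrt{K/n})+|\hat C_x-C_x^\nu|\,(P_n\ell_N^2)^{1/2}.$$
The first term is $o_P(\tau)$ by (9). The second is $o_P(\tau)$ by the normal limit and (10). Thus $\hat\sigma_x/\sigma_x\to1$.

For fixed $m,q,p$ we have $\sum_nE\rho^2<\infty$, so $\rho\to0$ almost surely. The last assertion follows from (7) and the strong law applied to the finitely many $\ell_S$. □

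### 4.2 Confidence intervals and comparison with the plug-in estimator

Under (9), the interval $\hat C_x\pm z_{1-\alpha/2}\,\hat\sigma_x/\sqrt n$ has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. In the fixed setting of [7], condition (9) holds whenever $\sigma_x>0$. When the dimension grows, the bias correction cannot be omitted.

**Example** Let $m=2$, let $q\to\infty$ through even values, and let the criteria be independent with law $(0.4,0.6)$. Take $x=\mathbf 1_S$ with $|S|=q/2$, and $n=\lceil4^q/q^2\rceil$. Then $\tau_x\asymp\sqrt q$ and $\sqrt n\,\tau_x\asymp K/\sqrt q$, so (9) holds.

The plug-in estimator $\check C_x=\check h(S)/\check h(N)$ satisfies
$$\check h(N)(\check C_x-C_x^\nu)=P_n\varphi_x+\kappa_N/2-\kappa_S.$$
Now $n\kappa_N$ is the sum of the $K$ nonnegative terms $n_y\ln(n_y/(np_y))-n_y+np_y$. Since $\min_y np_y\to\infty$ and $\max_y p_y\to0$, each tends in law to $\chi_1^2/2$, uniformly in $y$. Fatou's lemma gives $E\kappa_N\gtrsim K/n$. By Lemma 4, both $\kappa_N-E\kappa_N$ and $\kappa_S$ are $O_P(\sqrt K/n)$. As $\check h(N)\le L\asymp h(N)$, it follows that $\sqrt n(\check C_x-C_x^\nu)/\sigma_x\to+\infty$ in probability.

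### 4.3 Minimax errors

Let $\mathcal P_\eta=\{p:h(N)\ge\eta\}$, and define
$$R_1=\sup_x\inf_T\sup_{p\in\mathcal P_\eta}\|T-C_x^\nu\|_2,\qquad R_\infty=\inf_\mu\sup_{p\in\mathcal P_\eta}\big\|\,\|\mu-\nu\|_\infty\big\|_2.$$
The infima range over all estimators, possibly randomized. By (2), $R_\infty$ is also the minimax error for estimating all global scores simultaneously.

**Theorem 7** *Let $m,q\ge2$, $n\ge1$ and $1\le\eta\le L/10$. With $\beta$ and $\varepsilon$ as in (1), the following hold.*

(i) $R_1\asymp\min\{1,\beta+\varepsilon\}$.

(ii) $\min\{1,\beta+2^{-7\sqrt{\log_2q}}\sqrt q\,\varepsilon\}\lesssim R_\infty\lesssim\min\{1,\beta+\sqrt q\,\varepsilon\}$.

(iii) *The estimator $\hat\nu$, which does not depend on $\eta$, satisfies*
$$\sup_x\sup_{p\in\mathcal P_\eta}\|\hat C_x-C_x^\nu\|_2\lesssim R_1,\qquad \sup_{p\in\mathcal P_\eta}\Big\|\sup_x|\hat C_x-C_x^\nu|\Big\|_2\lesssim R_\infty.$$

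**Proof of the upper bounds in (i) and (ii).** All errors of $\hat\nu$ are at most one. If $n\eta<K^{0.95}$, then $\beta\ge1/20$, and (11) below is trivial. Otherwise $n\ge L$, and (7) gives
$$h(N)|\hat C_x-C_x^\nu|\le|P_n\varphi_x|+|(P_n-P)\ell_N|+3\rho.$$
Also, $|P_n\varphi_x|\le2\max_S|(P_n-P)\ell_S|$. Hence (8) and Lemma 1 yield
$$\|\hat C_x-C_x^\nu\|_2\lesssim\beta+\varepsilon,\qquad \big\|\,\|\hat\nu-\nu\|_\infty\big\|_2\lesssim\beta+\frac{\gamma(p)}{h(N)}. \tag{11}$$
Finally, $\gamma(p)/h(N)\lesssim\sqrt q\,\varepsilon+q\varepsilon^2$, and the last term can be dropped after taking the minimum with one. □

The remaining assertions are proved in Section 5.

## 5 Lower bounds and optimality

The assumptions of Theorem 7 are in force throughout this section. In particular, $L\ge10$.

### 5.1 One global score

Let $S$ and $S'$ be disjoint coalitions of size $\lfloor q/2\rfloor$, and take $x=\mathbf 1_S$. We prove the two terms of the lower bound in (i) separately.

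**Lemma 8** $R_1\gtrsim\min\{1,\varepsilon\}$.

**Proof.** Put $k=m^{|S|}-1$, so that $\ln k\ge L/4$, and $w=\eta/\ln k\le0.4$. Fix a profile $o$. Let $U$ be uniform on the $k$ other profiles that agree with $o$ outside $S$, and define $U'$ likewise from $S'$. Consider
$$p_\pm=(1-w)\delta_o+w(\tfrac12\pm\delta)U+w(\tfrac12\mp\delta)U',\qquad \delta=\tfrac14\min\{1,(nw)^{-1/2}\}.$$
These distributions have the same joint entropy, which lies in $[\eta,3\eta]$. Since binary entropy increases on $[0,1/2]$, their values of $h(S)$ differ by at least $2\delta w\ln k=2\delta\eta$. The divergence between the two sample laws is at most $16nw\delta^2\le1$. The two-point bound [13, Theorem 2.2] gives $R_1\gtrsim\delta\asymp\min\{1,\varepsilon\}$. □

The next lemma is a version of the lower bound in [4, Theorem 2]. We include a proof, by the moment-matching method of [15], to have the exact parameter range that we need.

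**Lemma 9** *Let $K$ be sufficiently large and $K^{3/4}\le n\le K^2$. Over distributions $r$ on $\lfloor K/2\rfloor$ cells with $H(r)\le\eta$, every estimator of $H(r)$ from $n$ observations has worst-case root mean square error $\gtrsim\eta\beta$.*

**Proof.** Put
$$t=\frac K{n\eta},\quad t'=\max\{1,t\},\quad \zeta=1-\frac1{L\sqrt{t'}},\quad a=\frac1{4Lt'},\quad J=\lceil10L\rceil.$$
The function $\Lambda(\vartheta)=\frac L4|1-\zeta e^{i\vartheta}|^2$ takes values in $[a,L]$, and
$$\ln\Lambda=\ln(L/4)-2\sum_{j\ge1}\zeta^j\cos(j\vartheta)/j.$$
Let $F_J$ be the Fejér probability measure on the circle, with Fourier coefficients $(1-|j|/J)_+$. Under hypothesis 0, draw $\vartheta$ from $(\delta_0+F_J)/2$. Under hypothesis 1, draw it from $F_{2J}$. The difference of their Fourier coefficients is nonnegative, vanishes for $|j|\le J$, and equals $1/2$ for $|j|\ge2J$. Thus the first $J$ moments of $\Lambda$ agree, while
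$$E_1\ln\Lambda-E_0\ln\Lambda\ge\sum_{2J\le j\le4J\sqrt{t'}}\frac{\zeta^j}j\gtrsim\ln(2+t). \tag{12}$$

Given $\Lambda$, set $\lambda=\Lambda$ with probability $a/\Lambda$, and $\lambda=0$ otherwise. Take $k=\lceil K/3\rceil$ independent copies $\lambda_i$. Let $r$ be proportional to $(2n,\lambda_1,\dots,\lambda_k)$, and observe independent Poisson counts with these means. The first $J$ moments of $\lambda$ agree under the two hypotheses. Expanding $e^{-\lambda}\lambda^i/i!$ in powers of $\lambda$ bounds the total variation distance between the two laws of the counts by
$$k\sum_{j>J}\frac{(2L)^j}{j!}\le K2^{-J}e^{4L}=o(1),$$
where limits are taken as $K\to\infty$.

Put $A=\sum_i\lambda_i/(2n)$ and $A'=\sum_i\lambda_i\ln(2n/\lambda_i)/(2n)$. Then
$$H(r)=\ln(1+A)+\frac{A'}{1+A}.$$
Under both hypotheses, $EA=w:=ka/(2n)$, with $w\le\eta/(8L)$ and $w\asymp\eta\min\{1,t\}/L$. For nonzero $\lambda_i$ we have $0\le\ln(2n/\lambda_i)\le3L$. Since $E\lambda^2\le aL$ and $ka\gtrsim K^{3/4}/L$, the standard deviations of $A$ and $A'$ are $\lesssim wL^2K^{-3/8}$. With probability $1-o(1)$, therefore, $H(r)\le(1+3L)A\le\eta$ and
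$$H(r)=\ln(1+w)+\frac{EA'}{1+w}+o(w).$$
By (12), the two centres are separated by $\gtrsim w\ln(2+t)\gtrsim\eta\beta$.

With probability $1-o(1)$ the total count is at least $n$. A random subsample of size $n$ then consists of independent draws from $r$. An estimator with error below a small constant times $\eta\beta$ would distinguish the hypotheses with both error probabilities below $1/4$. This contradicts the total variation bound. □

**Proof of the lower bound in Theorem 7(i).** If $K$ is bounded or $n>K^2$, then $\beta\lesssim\varepsilon$ and Lemma 8 suffices. Also, $R_1$ is nonincreasing in $n$, and $\beta\gtrsim1$ at $n=\lceil K^{3/4}\rceil$. We may therefore work in the range of Lemma 9.

Choose a known distribution $p_0$ of entropy $2\eta$ that is constant outside $S$. At least $K/2$ profiles differ from this constant outside $S$. Let $r$ be supported on those profiles, with $H(r)\le\eta$, and put $p=(p_0+r)/2$. A sample from $r$ allows us to simulate a sample of the same size from $p$. Moreover,
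$$h(N)=\ln2+\eta+H(r)/2\in[\eta,3\eta],\qquad h(S)\ge\eta,$$
the latter by concavity. Thus $\nu(S)\in[1/3,1]$.

Let $T$ estimate $\nu(S)$, and truncate it to this interval. Then
$$|\check h(S)/T-h(N)|\le3|\check h(S)-h(S)|+9\eta|T-\nu(S)|.$$
Lemmas 1 and 4 give $\|\check h(S)-h(S)\|_2\lesssim\eta\varepsilon+\sqrt K/n$. Lemma 9 now implies
$$\beta\lesssim R_1+\varepsilon+\frac{\sqrt K}{n\eta}.$$
With $t=K/(n\eta)\le K^{1/4}$, the last term is at most $(1+t)K^{-1/2}L\beta=o(\beta)$. Also $\varepsilon\le1$, so $\varepsilon\lesssim R_1$ by Lemma 8. Hence $\beta\lesssim R_1$. □

### 5.2 All global scores

We construct $q^{1-o(1)}$ distributions such that, for any subfamily, some coalition has markedly reduced entropy under exactly those distributions. Ranks of linear maps are a standard source of entropy functions [3]. The use of a code to obstruct uniform estimation is in the spirit of Briët et al. [2], who relate such obstructions for smooth functions to locally decodable codes.

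Let $\mathbb F$ be the field with $2^b$ elements, $b\ge2$. Put $k=2^{b-1}$ and fix a subset $\mathbb F_0\subset\mathbb F$ of size $k$. In $\mathbb F[t_1,\dots,t_d]$, let $U$ and $V$ be the spaces of polynomials whose degree in each variable is less than $2k$ and less than $k$, respectively. A polynomial in $U$ is determined by its values on $\mathbb F^d$. Every function on $\mathbb F_0^d$ is interpolated by a polynomial in $V$.

For $\alpha\in\mathbb F_0^d$, let $I_\alpha$ be the ideal generated by the $(t_i-\alpha_i)^k$, and put $W_\alpha=U\cap I_\alpha$. Expanding in powers of $t-\alpha$ shows that $U=V\oplus W_\alpha$.

**Lemma 10** *Let $f\in V$. If $f(\alpha)=1$, then $fV+W_\alpha=U$. If $f(\alpha)=0$, then $fV+W_\alpha$ has codimension at least $k^{d-1}$ in $U$.*

**Proof.** We have $fV\subseteq U$. The codimension equals the dimension of the kernel of multiplication by $f$ on the $k^d$-dimensional algebra $\mathbb F[t]/I_\alpha$.

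If $f(\alpha)=0$, write $f=\sum_i(t_i-\alpha_i)f_i$. Since $k$ is a power of the characteristic,
$$f^k=\sum_i(t_i-\alpha_i)^kf_i^k\in I_\alpha.$$
A linear map whose $k$th power vanishes on a space of dimension $k^d$ has a kernel of dimension at least $k^{d-1}$. If $f(\alpha)=1$, the same computation shows that $f-1$ is nilpotent, so $f$ is invertible. □

**Proof of the lower bound in Theorem 7(ii).** Since $R_\infty\ge R_1$, only the term containing $\sqrt q$ remains, and we may assume that $q$ is large. Put $\theta=\eta/L$. If $n\theta<q$, then $n\eta<2L^2$ and $\beta\gtrsim1$, so we may also assume $n\theta\ge q$.

*Parameters.* Let $b=\lceil\sqrt{\log_2q}\rceil$, and let $d$ be the largest integer with $4b2^{b(d+1)}\le q$. Then $1\le d\le b$. Put $s=\lfloor\log_2m\rfloor$. Maximality of $d$ gives, for large $q$,
$$M:=k^d\ge q2^{-4b},\qquad G:=sbk^{d-1}\ln2\ge L2^{-5b}. \tag{13}$$

*The distributions.* Draw a label from a distribution $\pi$ on $\{*\}\cup\mathbb F_0^d$ with $\pi_*=1-\theta$. The criteria form three groups.

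1. A group of $bd$ binary criteria records the label.
2. There is one criterion for each $(t,a,i)\in\mathbb F^d\times\mathbb F\times\{1,\dots,b\}$. If the label is $*$, these are constant. If it is $\alpha$, draw $s$ independent uniform pairs $(v,w)\in V\times W_\alpha$. For each pair, criterion $(t,a,i)$ records bit $i$ of $av(t)+w(t)$. It thus takes at most $2^s\le m$ values.
3. The remaining criteria, at least $q/2$ of them, are independent of the first two groups. They have a fixed joint distribution of entropy $\eta$.

Given a label $\alpha\ne*$, the second group determines all the pairs $(v,w)$, as one sees by taking $a=0$ and $a=1$. Its conditional entropy is therefore $H_0=sb(2k)^d\ln2\le L$. Hence
$$h(N)=\eta+H(\pi)+\theta H_0\in[\eta,3\eta].$$
For the upper bound, note that the first two groups are constant with probability $1-\theta$, so their entropy is at most $\ln2+\theta L$.

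For $f\in V$, let $S_f$ consist of the first group and all criteria $(t,f(t),i)$. Given label $\alpha$, the latter record $s$ independent uniform elements of $fV+W_\alpha$. Thus
$$h(S_f)=H(\pi)+\theta H_0-\sum_\alpha\pi_\alpha\Delta_{f,\alpha}, \tag{14}$$
where $\Delta_{f,\alpha}$ does not depend on $\pi$. By Lemma 10, it is zero if $f(\alpha)=1$ and at least $G$ if $f(\alpha)=0$.

*Separation.* Arrange the $M$ labels other than $*$ in pairs. For $\omega\in\{-1,1\}^{M/2}$, let $\pi^\omega$ give the members of pair $j$ the masses $\theta(1\pm\delta\omega_j)/M$, where
$$\delta=\tfrac14\sqrt{M/(n\theta)}\le\tfrac14.$$
Neither $H(\pi^\omega)$ nor $h(N)$ depends on $\omega$. Given $\omega$ and $\omega'$, choose $f\in V$ equal to zero where $\pi^\omega_\alpha>\pi^{\omega'}_\alpha$, and equal to one elsewhere on $\mathbb F_0^d$. By (14),
$$\|\nu_\omega-\nu_{\omega'}\|_\infty\ge\frac{2G\theta\delta}{3\eta M}\,d_H(\omega,\omega'), \tag{15}$$
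where $d_H$ is the Hamming distance.

*Testing.* Only the law of the label depends on $\omega$. For neighbouring sign vectors, the divergence between the sample laws is at most $8n\theta\delta^2/M=1/2$, so their total variation distance is at most $1/2$. By Assouad's lemma [13, Theorem 2.12], every estimator of $\omega$ has expected Hamming error at least $M/8$ for some $\omega$.

Replacing an estimator of $\nu$ by the nearest $\nu_\omega$ at most doubles its error. Hence (13) and (15) give
$$R_\infty\gtrsim\frac{G\theta\delta}\eta=\frac G{4L}\sqrt M\,\varepsilon\gtrsim2^{-7\sqrt{\log_2q}}\sqrt q\,\varepsilon.\qquad\square$$

### 5.3 Optimality of the estimator

**Proof of Theorem 7(iii).** The first assertion follows from (11) and (i).

For the second, suppose first that $n<K$. If $n\eta\le\sqrt K$, then $\beta\ge1/2$. Otherwise $\sqrt q\,\varepsilon\le2LK^{-1/4}$, while $\beta\gtrsim L^{-2}$. In both cases the error of $\hat\nu$ is $\lesssim\min\{1,\beta\}\lesssim R_\infty$.

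Now let $n\ge K$, fix $p\in\mathcal P_\eta$, and write $h=h(N)$. By (11) and (i), it suffices to prove
$$\gamma(p)\lesssim hR_\infty+\sqrt{Lh/n}+K^{0.8}/n, \tag{16}$$
because $K^{0.8}/(nh)\lesssim\beta$ in this range.

*Two distributions that produce the same sample.* Choose $p_0$ with entropy $4\eta$, and put $\bar p=(p+p_0)/2$. Then $2\eta\le H(\bar p)\le4h$. Draw $4n$ profiles from $\bar p$, using a fair coin for each to select $p$ or $p_0$. Let $p'$ be their empirical distribution. Obtain $n$ observations from $p'$ by choosing indices uniformly with replacement.

With probability at least $1/2$, there are at least $n$ unchosen indices whose coins selected $p$. On this event, redraw the profiles at the first $n$ such indices independently from $p$. Otherwise change nothing. Let $p''$ be the resulting empirical distribution. The sample is unchanged, and it has the same joint law with $p''$ as with $p'$.

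*Their entropy functions are close.* Denote these functions by $h'$ and $h''$, and put
$$h_0=Eh'(N),\qquad \xi=|h'(N)-h_0|+|h''(N)-h_0|.$$
Lemmas 1 and 4 give $7\eta/4\le h_0\le4h$ and $\|\xi\|_2\lesssim\sqrt{Lh/n}+\sqrt K/n$.

If $\xi>h_0/3$, then $\|h'-h''\|_\infty\le h_0+\xi\le4\xi$. If $\xi\le h_0/3$, then both $p'$ and $p''$ belong to $\mathcal P_\eta$, and their fuzzy measures satisfy
$$\|h'-h''\|_\infty\le6h\|\nu'-\nu''\|_\infty+\xi.$$
Apply any estimator to the common sample and use the triangle inequality. Taking the infimum over estimators yields
$$\big\|\,\|h'-h''\|_\infty\big\|_2\le12hR_\infty+4\|\xi\|_2. \tag{17}$$

*Recovering $\gamma(p)$.* Put $\bar\ell_S=-\ln\bar p^S$. Then $h'(S)$ is the mean of $\bar\ell_S$ under $p'$ minus a divergence $\kappa'_S$, and similarly for $h''(S)$. The two divergences have the same law. Summing the variances in Lemma 4 gives
$$\Big\|\max_S|\kappa'_S-\kappa''_S|\Big\|_2\le K^{0.8}/n.$$
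When the redraw occurs, the difference of the two means is $(4n)^{-1}\sum_{i=1}^n(\bar\ell_S(Z_i)-\bar\ell_S(Z_i'))$, with all $Z_i,Z_i'$ independent of law $p$. Jensen's inequality in the $Z_i'$, together with (17), shows that
$$\Big\|\max_S|(P_n-P)\bar\ell_S|\Big\|_2\lesssim hR_\infty+\sqrt{Lh/n}+K^{0.8}/n,$$
where $P_n$ now refers to a sample from $p$.

Finally, $\ell_S-\bar\ell_S=f_S-\ln2$, with $f_S=\ln(1+p_0^S/p^S)\ge0$. Since $Pe^{f_S}\le2$, we have $Pf_S^j\le j!$. By (3), replacing $\bar\ell_S$ by $\ell_S$ costs $\lesssim\sqrt{q/n}+q/n\lesssim\sqrt{Lh/n}$. This proves (16). □

## 6 Conclusion

Theorem 7 quantifies the curse of dimensionality noted in [7]. For $1\le\eta\le L/10$ and $K\to\infty$, uniformly consistent estimation over $\mathcal P_\eta$ is possible if and only if $n\ge K^{1-o(1)}$. A single score can be estimated with error of order $\varepsilon$ once $n\gtrsim K^2/(\eta L^3)$, whereas $R_1/\varepsilon\to\infty$ if $K\le n=o(K^2/(\eta L^3))$. The same threshold appears in (9) when $h(N)\asymp\eta$ and the variance has its largest possible order, $\sigma_x^2\asymp L/\eta$.

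On the same class, for $n\ge K^2$, estimating all scores multiplies the minimax error by $q^{1/2-o(1)}$, and $\hat\nu$ attains this error within an absolute constant. The explicit lower bound improves on the single-score bound only for very large $q$. We do not know whether the factor $2^{-7\sqrt{\log_2q}}$ can be removed.
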